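\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\one}{\mathbf 1}
\newcommand{\IR}{\mathbb R}
\newcommand{\IZ}{\mathbb Z}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cs}{Cs\"org\H{o}}
\begin{document}

\title{Exact Rates for Randomized Empirical Processes and Second Order Confidence Bands via Virtual Resampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X_1,\ldots,X_N$ be a sample from a continuous distribution, weighted by the counts obtained on drawing $m$ of its labels with replacement. \Cs\ (2018) proved that, given the weights, the resulting empirical processes converge weakly to a Brownian bridge, in probability, if $m,N\to\infty$ and $m=o(N^2)$. We show that the convergence is almost sure and needs no relation between $m$ and $N$. The law of the self-normalized supremum approaches Kolmogorov's law at the exact rate $\min(m,N)^{-1/2}$, and we identify the term of this order. The main step is a two-sided Berry--Esseen theorem for arbitrary real weights with $\sum d_i^2=1$: the uniform distance between the two distribution functions lies between two absolute multiples of $\sum|d_i|^3$. The asymptotically best multiples are $\kappa/6$ and $\kappa$, where $\kappa$ is the maximum of Kolmogorov's density. Second order correct confidence bands follow.
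\end{abstract}

\section{Introduction}

Consider i.i.d.\ observations $X_1,X_2,\ldots$ with a continuous distribution function $F$, and put $U_i=F(X_i)$. In the virtual resampling scheme of \Cs\ (2018), $m=m_N$ labels are drawn from $\{1,\ldots,N\}$ uniformly, with replacement, and independently of the data. If label $i$ is drawn $w_i$ times, the empirical distribution functions of the sample and the subsample are
\[
F_N(x)=\frac1N\sum_{i=1}^N\one(X_i\le x),\qquad F_{m,N}(x)=\frac1m\sum_{i=1}^Nw_i\one(X_i\le x).
\]
For a unit vector $d\in\IR^N$, define the weighted empirical process
\[
\beta_d(t)=\sum_{i=1}^Nd_i\big(\one(U_i\le t)-t\big),\qquad 0\le t\le1 .
\]
Write $\lambda=m/N$ and $n=\min(m,N)$. For $\theta\in\IR$ let
\[
D_\theta^2=\sum_{i=1}^N(w_i-\theta\lambda)^2,\qquad
\tilde D_\theta^2=m+N(1-\theta)^2\lambda^2,\qquad
d_i(\theta)=\frac{w_i-\theta\lambda}{D_\theta},
\]
where $d(\theta)$ is any unit vector if $D_\theta=0$. The processes called $\beta^{(3)}_{m_N,N}$ and $\tilde\beta^{(3)}_{m_N,N}$ in \Cs\ (2018) are, on the uniform scale,
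\begin{equation}\label{proc}
\beta_{m,N}(\cdot,\theta)=\beta_{d(\theta)},\qquad
\tilde\beta_{m,N}(\cdot,\theta)=(D_\theta/\tilde D_\theta)\,\beta_{d(\theta)} .
\end{equation}
At $t=F(x)$ they are multiples of $F_{m,N}(x)-F(x)$ if $\theta=0$, and of $F_{m,N}(x)-F_N(x)$ if $\theta=1$.

\medskip\noindent{\bf Notation.} We write $P_w$, $P_{X|w}$ and $P_{X,w}$ for the law of the weights, the conditional law of the data, and the joint law. Weights for different $N$ may depend on each other in any way. The supremum norm is $\|\cdot\|$, weak convergence is $\Rightarrow$, and $\{x\}$ is the fractional part of $x$. With $B$ a Brownian bridge,
\[
K(y)=P(\|B\|\le y),\qquad \kappa=\max_yK'(y)\approx1.687,
\]
\[
K_d(y)=P(\|\beta_d\|\le y),\qquad \Delta(d)=\sup_y|K_d(y)-K(y)|,\qquad L=L(d)=\sum_i|d_i|^3 .
\]
Positive constants $c,C$ may change from line to line and are absolute unless otherwise stated.

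\medskip
Theorem 1 of \Cs\ (2018) says that, for fixed $\theta$, both processes in (\ref{proc}) converge weakly to $B$ under $P_{X|w}$, in probability $P_w$, when $m,N\to\infty$ and $m=o(N^2)$. It is deduced from the fact that
\begin{equation}\label{koul}
\beta_d\Rightarrow B\quad\text{in the uniform metric whenever}\quad\max_i|d_i|\to0
\end{equation}
(Koul (2002), Corollary 2.2.2). It gives no information on the accuracy of the resulting confidence bands, and every simulated coverage reported in that paper exceeds the nominal level.

We remove the growth condition and obtain almost sure convergence. This part is elementary, and weight estimates of the kind it needs are familiar from the weighted bootstrap (cf.\ Arenal-Guti\'errez and Matr\'an (1996)). Our main contribution is to determine the order of $\Delta(d)$ for \emph{every} weight vector, together with the best asymptotic constants and the second term of $K_d$.

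\begin{remark}
Given the data rather than the weights, the bootstrap empirical process is known to converge for all $m,N\to\infty$ (van der Vaart and Wellner (1996), Section 3.6.1). Rates follow from the embeddings of Shorack (1991) for weighted empirical processes and of \Cs, Horv\'ath and Kokoszka (2000) for bootstrapped ones. Such bounds lose at least a logarithm and give no second term. Expansions of $K_d$ are classical for the one- and two-sample statistics, whose weights take one or two values; see Gnedenko, Koroluk and Skorokhod (1961) and Borovkov (1962).

For general weights, the closest work we know is G\"otze, Naumov and Ulyanov (2017). They prove bounds of order $L$, and expansions in power sums of the weights, for symmetric functions with bounded derivatives, and they discuss the one-sided weighted statistic in their Section 3.4. Their hypotheses fail for $K_d(y)$, which is not even continuous in the weights: for $d=(t,-t)$ one has $\|\beta_d\|=|t|$. The correction found below is not a multiple of $\sum d_i^3$.
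\end{remark}

Our method draws on boundary problems for random walks. For these, Nagaev (1970) obtained the Berry--Esseen rate, and Mogul'skii (1973) bounded the mean overshoot by a third moment. Shifting the boundary by a mean overshoot, and expressing the shift as a Wiener--Hopf integral, go back to Chernoff (1965) and Siegmund (1979). See also Siegmund and Yuh (1982) and, recently, Denisov, Tarasov and Wachtel (2026). Expanding the solution of the limiting boundary value problem along the walk is used, for example, by Keener (2013). In our setting the increments are dependent, and the jump sizes form an arbitrary array whose third moments need not be uniformly integrable.

Section 2 states the limit theorems, Section 3 applies them to confidence bands, and Section 4 compares them with exact values. The proofs are in Section 5, except for one lemma on L\'evy processes that is proved in the Appendix.

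\section{Weak convergence of randomly weighted empirical processes and its exact rate}

The second order term is a shift of the argument of $K$ by
\begin{equation}\label{rho}
\rho(d)=-\frac1\pi\int_0^\infty\log\bigg|\frac2{u^2}\sum_j\big(1+\ii ud_j-e^{\ii ud_j}\big)\bigg|\,\frac{du}{u^2}.
\end{equation}
By Lemma \ref{levy} below, $L/6\le\rho(d)\le L/2$, and $\rho(d)=L/6$ if no two weights have opposite signs.

\begin{thm}\label{main}
Let $m=m_N\to\infty$ in any manner as $N\to\infty$. The following statements hold $P_w$-almost surely.
\begin{enumerate}
\item[(a)] For every real sequence $\theta_N$, both $\beta_{m,N}(\cdot,\theta_N)$ and $\tilde\beta_{m,N}(\cdot,\theta_N)$ converge weakly to $B$ in the uniform metric under $P_{X|w}$.
\item[(b)] For all large $N$, simultaneously for all $\theta$,
\[
\frac{c}{(1+|\theta|)\sqrt n}\le\sup_y\Big|P_{X|w}\big(\|\beta_{m,N}(\cdot,\theta)\|\le y\big)-K(y)\Big|\le\frac C{\sqrt n}.
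\]
\item[(c)] Fix $\theta$. If $\theta=1$, assume that no positive rational number is a limit point of $m/N$. Then, uniformly in $y$,
\[
P_{X|w}\big(\|\beta_{m,N}(\cdot,\theta)\|\le y\big)=K\big(y+\rho(d(\theta))\big)+o(n^{-1/2}).
\]
\item[(d)] If $N\to\infty$ with $m/N=p/q$, a fixed fraction in lowest terms, then, uniformly in $y$,
\[
P_{X|w}\big(\|\beta_{m,N}(\cdot,1)\|\le y\big)=K\Big(\frac{\lfloor qD_1y\rfloor+1/2}{qD_1}+\rho(d(1))\Big)+o(n^{-1/2}).
\]
\end{enumerate}
\end{thm}

The expansions for $\tilde\beta_{m,N}$ are obtained by replacing $y$ with $y\tilde D_\theta/D_\theta$. Theorem \ref{main} rests on two results for nonrandom weights.

\begin{thm}\label{BE}
For every $N$ and every unit vector $d\in\IR^N$,
\begin{equation}\label{two}
c\sum_i|d_i|^3\le\Delta(d)\le C\sum_i|d_i|^3 .
\end{equation}
As $L\to0$, uniformly in $N$, $d$ and $y$,
\begin{equation}\label{sand}
K(y)-o(L)\le K_d(y)\le K(y+L)+o(L).
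\end{equation}
Moreover,
\begin{equation}\label{best}
\liminf_{L(d)\to0}\frac{\Delta(d)}{L(d)}=\frac\kappa6,\qquad
\limsup_{L(d)\to0}\frac{\Delta(d)}{L(d)}=\kappa .
\end{equation}
\end{thm}

Thus no choice of weights makes the error of smaller order than $L$, and up to $o(L)$ the Kolmogorov critical values are always conservative.

For a probability measure $\mu$ on $\IR$ with $\int|x|\,d\mu<\infty$, put
\[
f_\mu(u)=\int\frac{2(1+\ii ux-e^{\ii ux})}{u^2x^2}\,\mu(dx),\qquad
\varrho(\mu)=-\frac1\pi\int_0^\infty\log|f_\mu(u)|\,\frac{du}{u^2},
\]
where the first integrand is $1$ when $ux=0$. Let $h(\mu)=2\pi/u_0$ if $u_0$ is the least positive zero of $f_\mu$, and let $h(\mu)=0$ if there is none. Taking real and imaginary parts shows that $f_\mu(2\pi/h)=0$ if and only if
\begin{equation}\label{lat}
\mu\text{ is carried by }h\IZ\setminus\{0\}\quad\text{and}\quad\int x^{-1}\mu(dx)=0 .
\end{equation}
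To a unit vector $d$ we attach the probability measure $\mu_d=\sum_id_i^2\,\delta_{d_i/L}$. Then $\rho(d)=L\varrho(\mu_d)$ and $\int|x|\,d\mu_d=1$. The family of all $\mu_d$ is therefore tight, so the convergence assumed next always holds along subsequences.

\begin{thm}\label{exp}
Consider a sequence of unit vectors $d$ with $L\to0$ and $\mu_d\Rightarrow\mu$, and let $h=h(\mu)$. The following hold uniformly in $y$.
\begin{enumerate}
\item[(a)] $|K_d(y)-K(y+\rho(d))|\le\frac12hLK'(y)+o(L)$.
\item[(b)] $\int_{-1/2}^{1/2}K_d(y+vhL)\,dv=K(y+\rho(d))+o(L)$.
\item[(c)] If $\sum d_i=0$ and all $d_i$ lie in $h_d\IZ$, where $h_d/L\to h>0$, then
\[
K_d(y)=K\big(h_d\lfloor y/h_d\rfloor+h_d/2+\rho(d)\big)+o(L).
\]
\end{enumerate}
\end{thm}

\begin{remark}
If $\theta=1$ and $m/N$ tends to a positive rational without being equal to it, Theorem \ref{main}(a),(b) and Theorem \ref{exp}(a),(b) still apply. We do not claim a pointwise expansion in that case.
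\end{remark}

\section{Confidence bands for empirical and theoretical distributions via virtual resampling}

Fix $\alpha\in(0,1)$, define $c_\alpha$ by $K(c_\alpha)=1-\alpha$, and let $m,N\to\infty$. Since the weights are observed, the shift can be subtracted from the critical value. Taking $y=c_\alpha-\rho(d(\theta))$ with $\theta=0$ and $\theta=1$ in Theorem \ref{main}(c) gives the following bands.

\begin{corollary}\label{bands}
Almost surely,
\begin{equation}\label{bandF}
P_{X|w}\bigg(\|F_{m,N}-F\|\le\frac1m\Big(c_\alpha\sqrt{\textstyle\sum w_i^2}-\frac{\sum w_i^3}{6\sum w_i^2}\Big)\bigg)=1-\alpha+o(n^{-1/2}).
\end{equation}
If $m/N$ has no positive rational limit point, then almost surely also
\[
P_{X|w}\Big(\|F_{m,N}-F_N\|\le\frac{D_1}m\big(c_\alpha-\rho(d(1))\big)\Big)=1-\alpha+o(n^{-1/2}).
\]
\end{corollary}

The bands of \Cs\ (2018) are $F_{m,N}\pm c_\alpha\sqrt{1/m+1/N}$ for $F$, and $F_{m,N}\pm c_\alpha/\sqrt m$ for $F_N$. We can now evaluate their excess coverage.

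\begin{corollary}\label{cover}
Under $P_{X,w}$, the band $F_{m,N}\pm c_\alpha\sqrt{1/m+1/N}$ covers $F$ with probability
\[
1-\alpha+K'(c_\alpha)s_N+o(n^{-1/2}),\qquad s_N=\frac{1+3\lambda+\lambda^2}{6(1+\lambda)^{3/2}\sqrt m}.
\]
The same expansion holds for the coverage of $F_N$ by $F_{m,N}\pm c_\alpha/\sqrt m$, with
\[
s_N=\frac1{6\sqrt m}\ \text{ if }\lambda\to0,\qquad
s_N=\frac{7/6-\{c_\alpha\sqrt N\}}{\sqrt N}\ \text{ if }m=N,\qquad
s_N=\frac{\rho_0}{\sqrt N}\ \text{ if }\lambda\to\infty .
\]
Here $\rho_0=-\pi^{-1}\int_0^\infty u^{-2}\log\big(2u^{-2}(1-e^{-u^2/2})\big)du\approx0.5826$ is the constant of Chernoff (1965).
\end{corollary}

\section{Numerical illustrations}

The two extremes in (\ref{best}) are attained by classical statistics, for which exact values are available.

For equal weights, $\rho(d)=1/(6\sqrt N)$, the known correction to Kolmogorov's limit. When $N=50$, the exact 95\% point of $\|F_N-F\|$ is $0.1884$ (Miller (1956)). The limit law gives $0.1921$ and the shifted law gives $0.1887$.

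For $50$ weights equal to $0.1$ and $50$ equal to $-0.1$, the reflection principle gives
\[
K_d(1.358)=1-2\binom{100}{36}\Big/\binom{100}{50}+\cdots\approx0.9608 .
\]
The limit law gives $0.9500$, and Theorem \ref{exp}(c) gives $K(1.4)\approx0.9603$.

\section{Proofs}

We state five lemmas, deduce the theorems from them, and then prove the lemmas. The first concerns the process that $\beta_d$ resembles near the boundary.

\begin{lemma}\label{levy}
Let $\mu$ be a probability measure with $a=\int|x|\,d\mu<\infty$, and let $h=h(\mu)$. Let $Z$ be the L\'evy process with $Ee^{\ii uZ_t}=\exp(-tu^2f_\mu(u)/2)$, and let $O_\pm(b)$ be the overshoot of $\pm Z$ at its first passage into $(b,\infty)$. Put $\omega(b)=h(\frac12-\{b/h\})$, with $\omega\equiv0$ if $h=0$.
\begin{enumerate}
\item[(a)] $\max(a/6,h/2)\le\varrho(\mu)\le a/2$. If $\mu$ is carried by $[0,\infty)$ or by $(-\infty,0]$, then $\varrho(\mu)=a/6$. If $h>0$ and $\mu$ is carried by $[-h,\infty)$, then $\varrho(\mu)=h/2+\frac16\int x\,d\mu$.
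\item[(b)] There are $\varrho_\pm\ge0$ with $\varrho_++\varrho_-=2\varrho(\mu)$ such that
\[
\lim_{M\to\infty}\limsup_{b\to\infty}\big|E\min(O_\pm(b),M)-\varrho_\pm-\omega(b)\big|=0 .
\]
\item[(c)] If $\mu_j\Rightarrow\mu$ and $\int|x|\,d\mu_j=1$, then $a\le1$ and $\varrho(\mu_j)\to\bar\varrho:=\varrho(\mu)+(1-a)/6$.
\end{enumerate}
\end{lemma}

Next we change time. The variables $\eta_i=-\log(1-U_i)$ are standard exponential. Put
\[
I_s=\{i:\eta_i>s\},\qquad V_s=\beta_d(1-e^{-s})=\sum_id_i\big(e^{-s}-\one(\eta_i>s)\big).
\]
The process $I$ is a finite Markov chain; let $(\mathcal F_s)$ be its filtration. Between jumps, $V_s'=-V_s-\sum_{i\in I_s}d_i$. Hence, for $\Phi(s,x,I)$ of class $C^1$ in $(s,x)$, Dynkin's formula holds for $\Phi(s,V_s,I_s)$ with the operator
\begin{equation}\label{gen}
\mathcal A\Phi=\Phi_s-x\Phi_x+\sum_{i\in I}\big[\Phi(s,x+d_i,I\setminus\{i\})-\Phi-d_i\Phi_x\big].
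\end{equation}

In Lemmas \ref{apriori}--\ref{excess}, $L$ is below a sufficiently small absolute constant. We use repeatedly that
\[
\max_i|d_i|\le L^{1/3},\qquad\sum_id_i^4\le L^{4/3},\qquad\sum_{|d_i|>AL}d_i^2\le1/A\quad(A>0).
\]
Let $\ell=\log(1/L)$, $S=4\log\ell$, and
\[
Q_s=\sum_{i\in I_s}d_i^2,\qquad Q^*_s=\sum_{i\in I_s,\ |d_i|\le2L}d_i^2 .
\]
Then $Q_0=1$ and $Q_0^*\ge1/2$. Let $\zeta$ be the first time that one of the martingales $e^sQ_s$, $e^sQ_s^*$ differs from its initial value by more than $1/\ell$. Their variances at time $S$ are at most $\ell^4L^{4/3}$, so
\begin{equation}\label{zeta}
P(\zeta\le S)\le2\ell^6L^{4/3}.
\end{equation}
For $y\in[1/\ell,\ell]$ define
\[
\tau=\inf\{s:|V_s|>y\},\qquad T=\min(\tau,\zeta,S),\qquad R=(|V_T|-y)^+ .
\]
We have $R\le L^{1/3}$, and $|e^sQ_s-1|\le2/\ell$ for $s\le T$. If $R>0$, then $T=\tau=\eta_i$ for some $i$ with $|d_i|\ge R$.

\begin{lemma}\label{apriori}
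For $y\in[1/\ell,\ell]$ and $0\le k\le S$,
\begin{equation}\label{tails}
P\Big(\sup_{s\ge k}|V_s|\ge y/2\Big)\le C\exp(-cy^2e^k),\qquad P(T>1)\le Ce^{-c/y^2}.
\end{equation}
Put $p_0=e^{-cy^2}$ and $p_k=\exp(-cy^2e^k-c/y^2)$ for $k\ge1$. For all integers $k\ge0$ and all $r\in[2L,2L^{1/3}]$,
\begin{align}
H_k&:=E(R;\,k<T\le k+1)\le Ce^kp_kL,\label{Hk}\\
G_k(r)&:=E\int_k^{k+1}\one(s<T,\ |V_s|\ge y-r)\,ds\le Ce^{2k}p_kr^2 .\label{Gk}
\end{align}
\end{lemma}

When $L\to0$ and $y\to y_0\in(0,\infty)$, we put $V^\circ_s=B(1-e^{-s})$ and $\tau^\circ=\inf\{s:|V_s^\circ|>y_0\}$. Functions of $\tau^\circ$ are taken to be $0$ when $\tau^\circ=\infty$. For any choice of indices $i=i(d)$,
\begin{equation}\label{joint}
(V,T,\eta_i)\Rightarrow(V^\circ,\tau^\circ,\eta),
\end{equation}
where $\eta$ is standard exponential and independent of $B$. This follows from (\ref{koul}) and (\ref{zeta}), because deleting the $i$th term changes $V$ by at most $L^{1/3}$, and $B$ crosses a level as soon as it first reaches it.

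\begin{lemma}\label{reduce}
(a) For all $y>0$,
\[
|K_d(y)-K(y)|\le CL\exp\big(-c(y^2+y^{-2})\big)+CL^{5/4}.
\]
(b) For each $y_0\in(0,\infty)$ there is a smooth function $g$ with $0\le g(s)\le2y_0e^s$ and $Eg(\tau^\circ)=K'(y_0)$ such that, as $L\to0$ and $y\to y_0$,
\[
K_d(y)-K(y)=E[g(T)R]+o(L).
\]
\end{lemma}

\begin{lemma}\label{excess}
Let $L\to0$, $\mu_d\Rightarrow\mu$ and $y\to y_0\in(0,\infty)$, and let $a,h,\bar\varrho$ be as in Lemma \ref{levy}. Let $g\ge0$ be of class $C^1$ with $g(s)=O(e^s)$. Put $\Gamma=Eg(\tau^\circ)$ and $\Psi(y)=E[g(T)R]/L$. Then
\[
\limsup|\Psi(y)-\bar\varrho\,\Gamma|\le h\Gamma/2,\qquad\int_0^1\Psi(y+vhL)\,dv\to\bar\varrho\,\Gamma .
\]
Under the assumptions of Theorem \ref{exp}(c), $\Psi(y)\to\bar\varrho\,\Gamma$ if $y\in h_d(\IZ+\frac12)$.
\end{lemma}

\begin{lemma}\label{weights}
Let $m_N\to\infty$. For a suitable $C$, the event
\[
\Omega_N=\Big\{D_1^2\ge m/2,\ \ \sum_i|w_i-\lambda|^3\le Cm^{3/2}n^{-1/2}\Big\}
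\]
has probability $1-O(1/n)$. Almost surely, $\Omega_N$ occurs for all large $N$, $D_1^2/m\to1$, and the following holds. For every $\theta$, along every subsequence on which $\lambda\to\lambda_0\in[0,\infty]$, the measures $\sum_id_i(\theta)^2\delta_{\sqrt n\,d_i(\theta)}$ converge weakly, together with their first absolute moments, to a probability measure $\nu$. Here
\begin{itemize}
\item $\nu=\delta_1$ if $\lambda_0=0$;
\item $\nu=\delta_{\operatorname{sign}(1-\theta)}$ if $\lambda_0=\infty$ and $\theta\ne1$;
\item $\nu(dx)=(2\pi)^{-1/2}x^2e^{-x^2/2}dx$ if $\lambda_0=\infty$ and $\theta=1$;
\item $\nu(dx)$ is proportional to $x^2P(\xi\in dx)$ if $0<\lambda_0<\infty$, where $\xi$ is the positive multiple of $\mathrm{Poisson}(\lambda_0)-\theta\lambda_0$ with $E\xi^2=\min(\lambda_0,1)$.
\end{itemize}
\end{lemma}

\subsection*{Proof of Theorem \ref{exp}}
It suffices to check each assertion along sequences $y\to y_0\in[-\infty,\infty]$. In (c) we may assume $y\in h_d(\IZ+\frac12)$, because $\beta_d$ then takes its values in $h_d\IZ$. Since $K''$ is bounded, Lemma \ref{levy}(c) gives
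\begin{equation}\label{taylor}
K(y+\rho(d))=K(y)+\bar\varrho LK'(y)+o(L).
\end{equation}
If $y_0\notin(0,\infty)$, then $K'(y)\to0$, and $K_d-K=o(L)$ uniformly on $[y-L,y+L]$ by Lemma \ref{reduce}(a). Since $h\le1$, all three assertions follow. If $y_0\in(0,\infty)$, they follow from (\ref{taylor}), Lemma \ref{reduce}(b) and Lemma \ref{excess}. For (b), apply the last lemma at $y-hL/2$. \qed

\subsection*{Proof of Theorem \ref{BE}}
The upper bound in (\ref{two}) follows from Lemma \ref{reduce}(a) for small $L$ and is trivial otherwise.

Any sequence with $L\to0$ has a subsequence to which Theorem \ref{exp} applies. By Lemma \ref{levy}, $\max(1/6,h/2)\le\bar\varrho\le1/2$. Hence $0\le\bar\varrho-h/2$ and $\bar\varrho+h/2\le1$. Now Theorem \ref{exp}(a) and (\ref{taylor}) give (\ref{sand}) and $\limsup\Delta/L\le\kappa$. Theorem \ref{exp}(b), at a point where $K'=\kappa$, gives $\liminf\Delta/L\ge\kappa/6$.

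For equal weights, $\mu=\delta_1$, $h=0$ and $\rho=L/6$, so $\Delta/L\to\kappa/6$. For weights $\pm N^{-1/2}$ in equal numbers, $h=1$, $h_d=L$ and $\rho=L/2$. Then $K_d(y)=K(y+L)+o(L)$ on $L\IZ$ by Theorem \ref{exp}(c), so $\Delta/L\to\kappa$. This proves (\ref{best}), and also the lower bound in (\ref{two}) when $L$ is less than some absolute $\eps\in(0,1)$.

Finally let $L\ge\eps$, so that some $|d_i|\ge\eps$. Delete the $i$th term of $\beta_d$. The norm of what remains has mean at most $3$, by Doob's inequality on each half of $[0,1]$ (the process divided by $1-t$ is a martingale). It changes by at most $|d_j|$ when $U_j$ is changed. The bounded differences inequality (McDiarmid (1989)) gives
\[
1-K_d(y)\le\exp\big(-2(y-4)^2/(1-\eps^2)\big),\qquad y\ge4 .
\]
Since $1-K(y)\ge e^{-2y^2}$, a large $y$ depending only on $\eps$ shows that $\Delta(d)\ge c\ge cL$. \qed

\subsection*{Proof of Theorem \ref{main}}
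We have $D_\theta^2=D_1^2+N(1-\theta)^2\lambda^2$. On $\Omega_N$, Minkowski's inequality therefore gives
\begin{equation}\label{Lup}
L(d(\theta))^{1/3}\le D_1^{-1}\Big(\sum_i|w_i-\lambda|^3\Big)^{1/3}+N^{-1/6}\le Cn^{-1/6}
\end{equation}
for all $\theta$. Also $|D_\theta^2/\tilde D_\theta^2-1|\le|D_1^2/m-1|$. Thus (a) follows from (\ref{koul}) and Lemma \ref{weights}.

By the Cauchy--Schwarz inequality, $1\le L\sum|d_i|$. On $\Omega_N$,
\[
\sum_i|d_i(\theta)|\le\min\big(\sqrt N,\,(1+|\theta|)m/D_1\big)\le(1+|\theta|)\sqrt{2n}.
\]
Together with (\ref{Lup}) and (\ref{two}), this proves (b).

For (c) and (d), pass to a subsequence with $\lambda\to\lambda_0$. By Lemma \ref{weights}, $\sqrt nL\to\int|x|\,d\nu$, and $\mu_d$ converges to the dilation $\mu$ of $\nu$ that has $\int|x|\,d\mu=1$. By (\ref{lat}), $h(\mu)>0$ only if $\theta=1$ and $\lambda_0$ is a positive rational. So (c) follows from Theorem \ref{exp}(a). In (d), the numbers $j-p/q$, $j=0,1,\ldots$, generate $q^{-1}\IZ$. Hence $h_d=1/(qD_1)$ satisfies $h_d/L\to h(\mu)$, and Theorem \ref{exp}(c) applies. \qed

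\subsection*{Proof of Corollary \ref{cover}}
Take $\theta=0$ for $F$ and $\theta=1$ for $F_N$. We may assume $\lambda\to\lambda_0$. The coverage is $E_wK_{d(\theta)}(y\tilde D_\theta/D_\theta)$ with $y=c_\alpha$. If $\theta=1$ and $m=N$, we use instead $y=(\lfloor c_\alpha\sqrt N\rfloor+\frac12)/\sqrt N$. This defines the same event, since $N\|F_{N,N}-F_N\|$ is an integer.

By Lemmas \ref{weights} and \ref{levy}(c), $\sqrt n\rho(d(\theta))\to\varrho(\nu)$ almost surely. Theorem \ref{main}(c),(d) then give
\[
\sqrt n\,(K_{d(\theta)}-K)(y\tilde D_\theta/D_\theta)\to\varrho(\nu)K'(c_\alpha)\quad\text{almost surely.}
\]
The left side is bounded on $\Omega_N$ by (\ref{two}) and (\ref{Lup}), and $\sqrt nP_w(\Omega_N^c)\to0$. So its mean has the same limit.

Pearson's statistic $D_1^2/\lambda$ has mean $N-1$ and variance $2(N-1)(1-1/m)$. Thus $D_\theta^2/\tilde D_\theta^2-1$ has mean and mean square $O(1/N)$. The function $x\mapsto K(y/\sqrt x)$ has bounded second derivative on $[0,\infty)$, so
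\[
E_wK(y\tilde D_\theta/D_\theta)=K(y)+O(1/N).
\]
It remains to evaluate $\varrho(\nu)$. For $\theta=0$ or $\lambda_0=0$, Lemma \ref{levy}(a) gives $\varrho(\nu)=\frac16\int x\,d\nu=\lim\sqrt n\,s_N$; here we use that the second and third Poisson moments are $\lambda+\lambda^2$ and $\lambda+3\lambda^2+\lambda^3$. For $\theta=1$ and $m=N$, it gives $\varrho(\nu)=\frac12+\frac16$. For $\theta=1$ and $\lambda_0=\infty$, $\varrho(\nu)=\rho_0$ by definition. \qed

\subsection*{Proof of Lemma \ref{apriori}}
For $t_0\le1/2$, apply the maximal form of Bernstein's inequality to the martingale $\beta_d(t)/(1-t)$. It gives
\[
P\Big(\sup_{t\le t_0}|\beta_d(t)|\ge y/2\Big)\le2\exp\Big(-\frac{cy^2}{t_0+yL^{1/3}}\Big).
\]
By symmetry the same bound holds on $[1-t_0,1]$. Since $yL^{1/3}\le\ell^{-4}\le e^{-k}$, the first part of (\ref{tails}) follows. If $e^{-k}>1/2$, use both halves of $[0,1]$.

For the second part we may assume $y\le0.1$. Let $\Phi(x)=\cos(x/y)$. For $s<\min(T,1)$ we have $Q_s\ge1/3$ and $|V_s+d_i|\le1.1y$, whence
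\[
\mathcal A\Phi\le1-\frac{\cos1.1}{6y^2}\le-\frac{0.06}{y^2}\,\Phi .
\]
So $e^{0.06s/y^2}\Phi(V_s)$, stopped at $\min(T,1)$, is a positive supermartingale, and the bound follows.

Now fix an integer $k<S$; for $k\ge S$ there is nothing to prove. Let
\[
\sigma=\inf\{s\ge k:|V_s|\ge y/2\},\qquad T'=\min(T,k+1),\qquad p=P(\sigma<T').
\]
By (\ref{tails}), $p\le Cp_k$; for $k\ge1$, take the geometric mean of the two bounds. We bound $G_k$ in terms of $H_k$, and then $H_k$ in terms of $G_k$.

Let $\psi(z)=e^z$ for $z\le1$ and $\psi(z)=ez$ for $z\ge1$. This function is convex, $0<\psi(z)\le e(1+z^+)$, and
\[
\psi(z+u)-\psi(z)-u\psi'(z)\ge e^zu^2/3\qquad(z\le0,\ |u|\le1).
\]
Take $\Phi=\psi(z)$ with $z=(\pm x-y)/r$. For $k\le s<T'$ we have $z\le0$ and $Q_s^*\ge e^{-k}/6$, while $yre^k\le2\ell^5L^{1/3}$ is small. The terms of (\ref{gen}) with $|d_i|>2L$ are nonnegative by convexity. Therefore
\[
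\mathcal A\Phi\ge e^z\Big(\frac{Q_s^*}{3r^2}-\frac yr\Big)\ge ce^{-k}r^{-2}\,\one(z\ge-1).
\]
Apply Dynkin's formula between $\sigma$ and $T'$ on $\{\sigma<T'\}$, and add the results for the two signs. Since $y-r>y/2$, we get, with an absolute $C_1\ge1$,
\begin{equation}\label{GH}
G_k(r)\le C_1e^k(r^2p+rH_k).
\end{equation}

Each index jumps at rate at most one. So the compensation formula gives
\begin{equation}\label{jump}
P(R>0,\ k<T=\eta_i\le k+1)\le G_k(|d_i|).
\end{equation}
Also, $R>0$ and $k<T\le k+1$ imply $|V_{T-}|>y/2$, and hence $\sigma<T'$. For $A\ge2$, split according to whether the crossing jump exceeds $AL$ in size:
\[
H_k\le ALp+\sum_{|d_i|>AL}|d_i|\,G_k(|d_i|)\le ALp+C_1e^k(Lp+H_k/A).
\]
The choice $A=2C_1e^k$ yields $H_k\le6C_1e^kLp$. This proves (\ref{Hk}), and (\ref{GH}) then gives (\ref{Gk}). \qed

\subsection*{Proof of Lemma \ref{reduce}}
For $x\in\IR$ and $q>0$ let
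\[
\varphi(x,q)=\sum_{j\in\IZ}(-1)^je^{-2jy(jy-x)/q}
=\frac{\sqrt{2\pi q}}y\,e^{x^2/(2q)}\sum_{j=1,3,5,\ldots}e^{-j^2\pi^2q/(8y^2)}\cos\frac{j\pi x}{2y}.
\]
For $|x|\le y$, these are the two classical series for the probability that a Brownian bridge of duration $q$ from $x$ to $0$ stays in $[-y,y]$. The function $\varphi$ is even in $x$, and
\begin{equation}\label{pde}
\varphi(0,1)=K(y),\qquad\varphi(\pm y,q)=0,\qquad q\big(\tfrac12\varphi_{xx}-\varphi_q\big)=x\varphi_x .
\end{equation}
Let $\partial$ be a partial derivative in $(x,q)$ of order between $1$ and $4$. For $q\le2$ and $|x|\le y+\min(y/2,q/y)$,
\begin{equation}\label{der}
|\partial\varphi(x,q)|\le C(y+y^{-1})^Cq^{-C}e^{-q/y^2}\big(\one(|x|>y/2)+e^{-y^2/q}\big).
\end{equation}
For $q\ge y^2$, this follows by differentiating the second series, since $\pi^2/8>1$. For $q\le y^2$, differentiate the first. There $2jy(jy-x)/q$ is at least $-2$ for $|j|=1$ and at least $j^2/2$ for $|j|\ge2$; it is at least $j^2y^2/q$ if $|x|\le y/2$. In particular, all these derivatives are $O(\ell^C)$ at the points used below.

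Let $y\in[1/\ell,\ell]$. We apply Dynkin's formula to $\varphi(V_s,Q_s)$. Using the actual remaining variance $Q_s$ as the duration makes the second order terms cancel exactly. Indeed, with $\chi=\frac16\varphi_{xxx}-\varphi_{xq}$,
\[
\varphi(x+d_i,q-d_i^2)-\varphi-d_i\varphi_x=d_i^2\big(\tfrac12\varphi_{xx}-\varphi_q\big)+d_i^3\chi+O(\ell^Cd_i^4).
\]
So (\ref{gen}) and (\ref{pde}) give
\[
E\varphi(V_T,Q_T)=K(y)+\sum_id_i^3\,\Theta_i+O(\ell^CL^{4/3}),\qquad
\Theta_i=E\int_0^T\one(\eta_i>s)\chi(V_s,Q_s)\,ds .
\]

Next consider the bounded random variable
\[
\one(\|\beta_d\|\le y)-\varphi(V_T,Q_T)+\varphi_x(y,Q_T)R .
\]
We claim that its mean is $O(\ell^CL^{4/3})$. By (\ref{zeta}) and (\ref{tails}), we may discard the events $\{\zeta\le S\}$ and $\{\sup_{s\ge S}|V_s|\ge y/2\}$. Off these events there are two cases. If $\tau>S$, the indicator is $1$, $R=0$, and $0\le1-\varphi(V_S,Q_S)\le2e^{-\ell^2/2}$. If $\tau\le S$, the indicator is $0$ and $|V_T|=y+R$, so the variable is $O(\ell^CR^2)$. Since $ER^2\le L^{1/3}ER\le\ell^CL^{4/3}$ by (\ref{Hk}), the claim follows. Hence
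\begin{equation}\label{key}
K_d(y)-K(y)=-E[\varphi_x(y,Q_T)R]+\sum_id_i^3\,\Theta_i+O(L^{5/4}).
\end{equation}

For $k\le s\le\min(T,k+1)$ we have $e^{-k}/3\le Q_s\le2e^{-k}$. Put
\[
\epsilon_k(y)=C(y+y^{-1})^Ce^{Ck}\exp(-cy^2e^k-c/y^2).
\]
By (\ref{der}) and Lemma \ref{apriori}, times in $(k,k+1]$ contribute at most $L\epsilon_k(y)$ to the first term of (\ref{key}), and at most $\epsilon_k(y)$ to each $|\Theta_i|$. The factor $e^{-c/y^2}$ comes from (\ref{der}) when $k=0$ and from Lemma \ref{apriori} when $k\ge1$. The factor $\exp(-cy^2e^k)$ comes from (\ref{der}) when $|V_s|\le y/2$ and from Lemma \ref{apriori} otherwise. Since
\[
\sum_k\epsilon_k(y)\le C\exp\big(-c(y^2+y^{-2})\big),
\]
part (a) holds on $[1/\ell,\ell]$. It extends to all $y>0$ by monotonicity, because $K(1/\ell)+1-K(\ell)\le Ce^{-\ell^2}$.

Now let $L\to0$ and $y\to y_0$. Write $\varphi^{y}$ and $\chi^y$ to show the dependence on the boundary. By (\ref{joint}) and the summable bounds $\epsilon_k$, for any choice of $i=i(d)$,
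\[
\Theta_i\to\int_0^\infty e^{-s}E\big[\chi^{y_0}(V_s^\circ,e^{-s});\,\tau^\circ>s\big]\,ds=0,
\]
because $\chi$ is odd in $x$ and $B$ is symmetric. So $\max_i|\Theta_i|\to0$, and the sum in (\ref{key}) is $o(L)$. Let $g(s)=-\varphi^{y_0}_x(y_0,e^{-s})$. Then $-\varphi^y_x(y,Q_T)-g(T)\to0$ uniformly on $\{T\le k\}$ for each $k$. By (\ref{Hk}) and (\ref{der}), the first term of (\ref{key}) is $E[g(T)R]+o(L)$.

Finally, the strong Markov property of $B$ gives, for $\eps>0$,
\[
K(y_0+\eps)-K(y_0)=E\big[\varphi^{y_0+\eps}(y_0,e^{-\tau^\circ});\,\tau^\circ<\infty\big].
\]
Since $\varphi^y(y,q)=0$ for all $y$, we have $\eps^{-1}\varphi^{y_0+\eps}(y_0,e^{-s})\to g(s)$. Ignoring the lower boundary gives
\[
0\le\varphi^{y_0+\eps}(y_0,q)\le1-e^{-2(y_0+\eps)\eps/q}\le2(y_0+\eps)\eps/q .
\]
So $0\le g(s)\le2y_0e^s$. The first bound in (\ref{tails}) also holds for $V^\circ$, so $E(e^{\tau^\circ};\tau^\circ<\infty)<\infty$. Dominated convergence yields $K'(y_0)=Eg(\tau^\circ)$. \qed

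\subsection*{Proof of Lemma \ref{excess}}
By (\ref{Hk}) and the integrability of $g(\tau^\circ)$, we may assume that $g$ vanishes on $[k,\infty)$ for some $k$. In this proof, constants may depend on $g$ and $y_0$. Summing (\ref{Hk}), (\ref{Gk}) and (\ref{jump}) over the time intervals gives, for $r\in[2L,2L^{1/3}]$ and $|d_i|\ge2L$,
\begin{equation}\label{sum}
ER\le CL,\qquad E\int_0^T\one(|V_s|\ge y-r)\,ds\le Cr^2,\qquad P(R>0,\,T=\eta_i)\le Cd_i^2 .
\end{equation}

Let $A=A(d)\to\infty$ so slowly that $\int_{|x|\le A}|x|\,d\mu_d\to a$. Call $i$ \emph{large} if $|d_i|>AL$. Then
\[
\sum_{i\text{ large}}|d_i|^3=(1-a+o(1))L,\qquad\sum_{i\text{ large}}d_i^2\le1/A .
\]
For fixed $M\ge2$, the last bound in (\ref{sum}) gives
\begin{align}
\frac1LE\Big|R-\min(R,ML)-\sum_{i\text{ large}}R\,\one(T=\eta_i)\Big|
&\le C\int_{M<|x|\le A}|x|\,d\mu_d+\frac{CM}A\nonumber\\
&\le C\int_{|x|\ge M}|x|\,d\mu+o(1).\label{split}
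\end{align}
We evaluate the two parts of $R$ separately.

\medskip\noindent\emph{Step 1: large jumps.} We show that, for any choice of large indices $i=i(d)$,
\begin{equation}\label{large}
|d_i|^{-3}E[g(T)R;\,T=\eta_i]\to\Gamma/6 .
\end{equation}
It follows that the large indices contribute $(1-a)\Gamma/6+o(1)$ to $\Psi(y)$.

By symmetry assume $r=d_i>0$, so that $r\to0$ and $L/r\to0$. With $z_s=(V_s-y)/r$, the compensation formula gives
\begin{equation}\label{comp}
E[g(T)R;\,T=\eta_i]=r\,E\int_0^Tg(s)\one(\eta_i>s)(1+z_s)^+ds .
\end{equation}
Choose $\psi$ supported in $[-1,1]$, with Lipschitz second derivative, such that $\psi(z)=(1+z)^3/3$ on $[-1,0]$. Then $\psi''(z)/2=(1+z)^+$ for $z\le0$. Apply Dynkin's formula on $[0,T]$ to
\[
\Phi(s,x,I)=g(s)e^s\one(i\in I)\,\psi\big((x-y)/r\big),
\]
whose initial value is $0$. In (\ref{gen}), the terms $\Phi_s$, $x\Phi_x$ and the $i$th summand are bounded by $Cr^{-1}\one(z_s\ge-1)$. By (\ref{sum}) they contribute $O(r)$. For $j\ne i$ and $u=d_j/r$,
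\[
\Big|\psi(z+u)-\psi(z)-u\psi'(z)-\frac{u^2}2\psi''(z)\Big|\le
\begin{cases}
C|u|^3\one(z\ge-2),&|u|\le1,\\
Cu^2\one(z\ge-1)+C\one(z\ge-2|u|),&|u|>1.
\end{cases}
\]
In either case (\ref{sum}) bounds the expected integral of this error by $C|d_j|^3/r$. Hence
\[
E\Phi(T,V_T,I_T)=r^{-2}E\int_0^Tg(s)\one(\eta_i>s)\,e^s(Q_s-r^2)(1+z_s)^+ds+O(r+L/r).
\]
Here $e^s(Q_s-r^2)\to1$ uniformly for $s\le\min(T,k)$. By (\ref{sum}) and (\ref{comp}), the right side equals the left side of (\ref{large}) plus $o(1)$.

Outside an event of probability $o(1)$, $g(T)\ne0$ implies $T=\tau$. Then $\psi(z_T)=0$ at a lower exit, and $z_T=R/r$ at an upper exit. Since $R/r\to0$ in probability, (\ref{joint}) gives
\[
E\Phi(T,V_T,I_T)\to\tfrac13E\big[g(\tau^\circ)e^{\tau^\circ}\one(\eta>\tau^\circ);\,V^\circ_{\tau^\circ}=y_0\big]=\Gamma/6 .
\]
This proves (\ref{large}).

\medskip\noindent\emph{Step 2: the truncated overshoot.} Fix $\eps\in(0,1)$. Use the notation of Lemma \ref{levy} and put $\gamma_\pm(x)=E\min(O_\pm(x),M)$. Choose $M\ge2$, and then $b_0\ge M/\eps$, so that
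\begin{equation}\label{choice}
\int_{|x|\ge M}|x|\,d\mu\le\eps,\qquad|\gamma_\pm(x)-\varrho_\pm-\omega(x)|\le\eps\quad(x\ge b_0-1).
\end{equation}
The constants $C$ below do not depend on $\eps$, $M$ or $b_0$. Let
\[
\sigma=\inf\{s:|V_s|>y-2b_0L\},\qquad b=(y-|V_\sigma|)/L,\qquad\mathcal G=\{\sigma\le k,\ b\ge b_0\}.
\]
On $\mathcal G$ we have $b\in[b_0,2b_0]$. By (\ref{zeta}) and the first bound in (\ref{sum}) at the level $y-2b_0L$,
\begin{equation}\label{miss}
P(\sigma\le k,\ b<b_0)\le C/b_0+o(1)\le C\eps/M+o(1).
\end{equation}

Condition on $\mathcal F_\sigma$, on the event $\mathcal G$. Regard $\eta_j-\sigma$, $j\in I_\sigma$, as the first points of independent unit rate Poisson processes $\Pi_j$. Then
\[
V_{\sigma+t}-V_\sigma=\sum_{j\in I_\sigma}d_j(\Pi_j(t)-t)-J_t-\int_\sigma^{\sigma+t}V_s\,ds,
\]
where the martingale $J$ collects the compensated increments after the first points. We have $E(J_t^2|\mathcal F_\sigma)\le t^2/2$ and $E(V_s^2|\mathcal F_\sigma)\le V_\sigma^2+1$. So, on bounded time intervals, the process
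\[
Z^*_t=L^{-1}\big(V_{\sigma+L^2e^\sigma t}-V_\sigma\big)
\]
is uniformly within $O(L)$, in conditional mean, of a L\'evy process with characteristic exponent $u^2f_{\mu^*}(u)/2$, where
\[
\mu^*=e^\sigma\sum_{j\in I_\sigma}d_j^2\,\delta_{d_j/L}.
\]
For bounded continuous $\psi$, the process $e^s\sum_{j\in I_s}d_j^2\psi(d_j/L)$ is a martingale started at $\int\psi\,d\mu_d$, with variance $O(L^{4/3})$ on $[0,k]$. Hence $\mu^*\Rightarrow\mu$ in probability on $\mathcal G$. L\'evy processes converge in the Skorokhod topology when their values at time $1$ converge in law (Jacod and Shiryaev (2003), Corollary VII.3.6). Therefore the conditional law of $Z^*$ converges, in probability on $\mathcal G$, to the law of $Z$.

The overshoot is not a continuous functional, but a monotonicity argument suffices. If a path $z$ has running supremum $\bar z$, its overshoot over $x$ is
\[
O^z(x)=\inf\{\bar z(t):\bar z(t)>x\}-x .
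\]
This is invariant under time changes. If $z'$ is within $\eps$ of $z$ until after $z$ has exceeded $x+\eps$, the formula gives
\[
O^z(x-\eps)-2\eps\le O^{z'}(x)\le O^z(x+\eps)+2\eps .
\]
Since $Z$ has mean zero and is not constant, it oscillates, so its passage times are finite. Let $O_\pm^*$ denote the overshoots of $\pm Z^*$. Coupling $Z^*$ with $Z$, we find that on $\mathcal G$, outside an event of probability $o(1)$,
\begin{equation}\label{squeeze}
\gamma_\pm(x-\eps)-3\eps\le E\big[\min(O_\pm^*(x),M)\,\big|\,\mathcal F_\sigma\big]\le\gamma_\pm(x+\eps)+3\eps
\end{equation}
for all $x\in[b_0,2b_0+h]$ simultaneously.

Now let $T$ and $R$ refer to the level $y+vhL$, where $0\le v\le1$. By the same convergence, on $\mathcal G$ and outside an event of probability $o(1)$, the exit occurs on the side of $V_\sigma$ at time $T=\sigma+o(1)$. Then $R/L=O^*_\pm(b+vh)$, the sign being that of $V_\sigma$. Moreover, $E[g(\sigma);\pm V_\sigma>0]\to\Gamma/2$. The estimate (\ref{split}) and Step 1 hold along every sequence of levels tending to $y_0$, and hence uniformly in $v$. Combining them with (\ref{choice})--(\ref{squeeze}), we get, uniformly in $v$,
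\begin{align*}
\Psi(y+vhL)-\bar\varrho\,\Gamma&\le E[g(\sigma)\,\omega(b+vh+\eps);\,\mathcal G]+C\eps+o(1),\\
\Psi(y+vhL)-\bar\varrho\,\Gamma&\ge E[g(\sigma)\,\omega(b+vh-\eps);\,\mathcal G]-C\eps-o(1).
\end{align*}
Since $\eps$ is arbitrary, the first assertion follows from $|\omega|\le h/2$, and the second from $\int_0^1\omega(x+vh)\,dv=0$. In the third, $b\in(h_d/L)(\IZ+\frac12)$ and $b$ is bounded on $\mathcal G$. Thus $|\omega(b\pm\eps)|\le\eps+o(1)$ there, once $\eps<h/2$. \qed

\subsection*{Proof of Lemma \ref{weights}}
Let $\Pi(t)$ be Poisson with mean $t$. For $N\ge2$, split the indices into two blocks, each of size at most $2N/3$. The weights in a block of size $N'$ have density
\[
\frac{P\big(\Pi((N-N')\lambda)=m-\text{(their sum)}\big)}{P(\Pi(m)=m)}\le C
\]
with respect to $N'$ independent copies of $\Pi(\lambda)$, by Stirling's formula. Let $\psi(w)$ be $(w-\lambda)^j$ or $|w-\lambda|^j$ for an integer $j\ge2$. We have $E|\Pi(\lambda)-\lambda|^j\le C_j\max(\lambda,\lambda^{j/2})$. Rosenthal's inequality in each block therefore gives, for $p\ge2$,
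\begin{equation}\label{ros}
E_w\bigg|\frac{\sum_i\psi(w_i)-NE\psi(\Pi(\lambda))}{N\max(\lambda,\lambda^{j/2})}\bigg|^p\le C_{j,p}\,n^{-p/2}.
\end{equation}
The denominator is $m$ for $j=2$ and $m^{3/2}n^{-1/2}$ for $j=3$. Taking $p=2$ shows that $P_w(\Omega_N^c)=O(1/n)$.

Taking $p=10$, the Borel--Cantelli lemma shows that, almost surely, all the ratios in (\ref{ros}) tend to $0$ along $\{N:m\ge N^{1/4}\}$. If $m<N^{1/4}$, the probability that three or more draws repeat an earlier label is at most $(m^2/N)^3\le N^{-3/2}$. So, along those $N$, almost surely there are eventually at most two repetitions. Then $\sum_i\psi(w_i)\sim m$, and the ratios again tend to $0$.

Fix an outcome for which all these ratios tend to $0$. Then $D_1^2/m\to1$ and $\Omega_N$ eventually occurs. If $\lambda\to0$ along a subsequence, Minkowski's inequality gives $\sum|w_i-\theta\lambda|^j\sim m$ for $j=2,3$ and every $\theta$. In particular $\sum w_i^2(w_i-1)=o(m)$, so $m-o(m)$ of the weights equal $1$, and $\nu=\delta_1$.

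If $\lambda\to\lambda_0>0$, all moments of the empirical distribution of $(w_i-\lambda)/\sqrt\lambda$ converge to those of the standardized Poisson$(\lambda_0)$ law, or of the standard normal law if $\lambda_0=\infty$. These laws are determined by their moments. Writing $w_i-\theta\lambda=(w_i-\lambda)+(1-\theta)\lambda$ gives the remaining cases. \qed

\section{Appendix: The overshoot constant}

\subsection*{Proof of Lemma \ref{levy}}
The function $f_\mu$ is the characteristic function of $Y=\xi W$, where $\xi$ has law $\mu$ and $W$ is independent with density $2(1-w)$ on $[0,1]$. Thus $E|Y|=a/3$ and $EY=\frac13\int x\,d\mu$.

Since $Z$ oscillates, the ladder height processes of $\pm Z$ are unkilled subordinators, with the same overshoots as $\pm Z$. Suitably normalized, their Laplace exponents satisfy the Wiener--Hopf identity
\begin{equation}\label{WH}
u^2f_\mu(u)=\Lambda_+(-\ii u)\Lambda_-(\ii u),\qquad u\in\IR .
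\end{equation}
See Kyprianou (2014), Chapter 6, and, for the compound Poisson case, Feller (1971), Section XVIII.3.

A nonzero Laplace exponent has positive real part in the right half-plane. Its logarithm thus has bounded imaginary part, and so is the Poisson integral of its boundary values. Apply this to $\Lambda_+$, $\Lambda_-$ and the identity function. For any pair of Laplace exponents satisfying (\ref{WH}), we get
\begin{equation}\label{poisson}
\log\frac{\Lambda_+(s)\Lambda_-(s)}{s^2}=\frac2\pi\int_0^\infty\frac{s\log|f_\mu(u)|}{s^2+u^2}\,du\le0,\qquad s>0 .
\end{equation}
Letting $s\downarrow0$ shows that both subordinators have finite means. The product of the means is $f_\mu(0)=1$, so we may normalize each to be $1$. Then $\Lambda_\pm(s)/s=Ee^{-sR_\pm}$, where $R_\pm$ has an atom at $0$ equal to the drift and a density equal to the tail of the L\'evy measure. Take $R_+$ and $R_-$ independent. Then (\ref{WH}) says that $R_+-R_-$ has the law of $Y$.

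Call a pair $(R_+,R_-)$ a \emph{splitting} of $\mu$ if its members are independent and nonnegative, their distribution functions are concave on $[0,\infty)$, and $R_+-R_-$ has the law of $Y$. We have just constructed one. For any splitting, the functions $sEe^{-sR_\pm}$ are Laplace exponents satisfying (\ref{WH}). Divide (\ref{poisson}) by $s$ and let $s\downarrow0$. Monotone convergence gives
\begin{equation}\label{mean}
\varrho(\mu)=\tfrac12(ER_++ER_-)=\frac a6+E\min(R_+,R_-).
\end{equation}

Each $R_\pm$ is a mixture of uniform laws on intervals $[0,x]$, $x\ge0$. For independent variables $\xi_1,\xi_2$, uniform on $[0,1]$ and $[0,x]$ with $x\le1$,
\[
E|\xi_1-\xi_2|-E\min(\xi_1,\xi_2)=(1-x)^2/2\ge0 .
\]
Hence $E\min(R_+,R_-)\le a/3$, and (\ref{mean}) gives $a/6\le\varrho(\mu)\le a/2$. If $Y\ge0$, then $R_-=0$, because $0$ is in the support of $R_+$. So $\varrho(\mu)=a/6$, and the same holds if $Y\le0$.

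Return to the splitting given by the ladder heights, and put $\varrho_\pm=ER_\pm$. If $h=0$, then by (\ref{WH}) neither subordinator lives on a lattice. The renewal theorem gives $O_\pm(b)\Rightarrow R_\pm$ as $b\to\infty$ (Bertoin, van Harn and Steutel (1999); Feller (1971), Chapter XI). This proves (b) in this case.

If $h>0$, then $Z$ lives on $h\IZ$, and by (\ref{WH}) both subordinators have span exactly $h$. The lattice renewal theorem gives $O_\pm(jh)\Rightarrow hJ_\pm$ as the integer $j\to\infty$. Here $J_\pm\ge1$ is integer valued, and $R_\pm$ has the law of $h(J_\pm-U)$ with $U$ independent and uniform on $[0,1]$. Since
\[
O_\pm(b)=O_\pm(h\lfloor b/h\rfloor)-h\{b/h\},\qquad hEJ_\pm=\varrho_\pm+h/2,
\]
part (b) follows, and also $\varrho_\pm\ge h/2$. If $\mu$ is carried by $[-h,\infty)$, then $J_-=1$. So $\varrho_-=h/2$ and $\varrho_+=h/2+EY$, which completes (a).

For (c), Fatou's lemma gives $a\le1$. Take splittings $(R_+^j,R_-^j)$ of $\mu_j$. By (a) and (\ref{mean}), $ER_\pm^j\le1$. These pairs are therefore tight, and every weak limit is a splitting of $\mu$. By independence, $P(\min(R_+^j,R_-^j)>x)\le x^{-2}$, so the minima are uniformly integrable. Now (\ref{mean}) gives $\varrho(\mu_j)-1/6\to\varrho(\mu)-a/6$. \qed

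\begin{thebibliography}{99}
\bibitem{AM} E. Arenal-Guti\'errez, C. Matr\'an, A zero-one law approach to the central limit theorem for the weighted bootstrap mean, Ann. Probab. 24 (1996) 532--540.
\bibitem{BHS} J. Bertoin, K. van Harn, F. W. Steutel, Renewal theory and level passage by subordinators, Statist. Probab. Lett. 45 (1999) 65--69.
\bibitem{Bo} A. A. Borovkov, On the problem of two samples, Izv. Akad. Nauk SSSR Ser. Mat. 26 (1962) 605--624.
\bibitem{Ch} H. Chernoff, Sequential tests for the mean of a normal distribution IV (discrete case), Ann. Math. Statist. 36 (1965) 55--68.
\bibitem{Cs} M. \Cs, Randomized empirical processes and confidence bands via virtual resampling, arXiv:1802.04380 (2018).
\bibitem{CHK} M. \Cs, L. Horv\'ath, P. Kokoszka, Approximation for bootstrapped empirical processes, Proc. Amer. Math. Soc. 128 (2000) 2457--2464.
\bibitem{DTW} D. Denisov, A. Tarasov, V. Wachtel, Corrected diffusion approximation for random walks conditioned to stay positive, arXiv:2602.18120 (2026).
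\bibitem{Fe} W. Feller, An Introduction to Probability Theory and Its Applications, Vol. II, 2nd ed., Wiley (1971).
\bibitem{GKS} B. V. Gnedenko, V. S. Koroluk, A. V. Skorokhod, Asymptotic expansions in probability theory, Proc. Fourth Berkeley Symp. Math. Statist. Probab., Vol. II (1961) 153--170.
\bibitem{GNU} F. G\"otze, A. Naumov, V. Ulyanov, Asymptotic analysis of symmetric functions, J. Theoret. Probab. 30 (2017) 876--897; arXiv:1502.06267.
\bibitem{JS} J. Jacod, A. N. Shiryaev, Limit Theorems for Stochastic Processes, 2nd ed., Springer (2003).
\bibitem{Ke} R. Keener, Improving Brownian approximations for boundary crossing problems, Bernoulli 19 (2013) 137--153.
\bibitem{Ko} H. L. Koul, Weighted Empirical Processes in Dynamic Nonlinear Models, 2nd ed., Springer (2002).
\bibitem{Ky} A. E. Kyprianou, Fluctuations of L\'evy Processes with Applications, 2nd ed., Springer (2014).
\bibitem{Mc} C. McDiarmid, On the method of bounded differences, Surveys in Combinatorics, Cambridge Univ. Press (1989) 148--188.
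\bibitem{Mi} L. H. Miller, Table of percentage points of Kolmogorov statistics, J. Amer. Statist. Assoc. 51 (1956) 111--121.
\bibitem{Mo} A. A. Mogul'skii, Absolute estimates for moments of certain boundary functionals, Theory Probab. Appl. 18 (1973) 340--347.
\bibitem{Na} S. V. Nagaev, On the speed of convergence in a boundary problem I, II, Theory Probab. Appl. 15 (1970) 163--186, 403--429.
\bibitem{Sh} G. R. Shorack, Embedding the finite sampling process at a rate, Ann. Probab. 19 (1991) 826--842.
\bibitem{Si} D. Siegmund, Corrected diffusion approximations in certain random walk problems, Adv. Appl. Probab. 11 (1979) 701--719.
\bibitem{SY} D. Siegmund, Y.-S. Yuh, Brownian approximations to first passage probabilities, Z. Wahrsch. Verw. Gebiete 59 (1982) 239--248.
\bibitem{VW} A. W. van der Vaart, J. A. Wellner, Weak Convergence and Empirical Processes, Springer (1996).
\end{thebibliography}
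\end{document}
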